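# Imputation with a discontinuous propensity score: minimax exponents and the role of the covariate density

Claude

*Autonomous unpublished manuscript*

**Abstract** The mean of a bounded response is to be estimated from data missing at random, with no restriction on the regression function. The covariate has a density on $[0,1]^d$, $d\ge2$, bounded away from zero and infinity. The propensity score jumps across the graph of an unknown function of Hölder smoothness $\gamma$ and is sufficiently smooth on each side. The score and its jump are bounded away from zero. The exponent of the minimax rate is determined for every $\gamma>0$, with and without a Lipschitz condition on the covariate density. Without that condition, the critical smoothness for root-$n$ estimation is $d-1$. With it, the critical smoothness falls to $1/\sqrt3$ for $d=2$ and to $d(d-1)/(d+2)$ for $d\ge3$. Above the critical value, an explicit imputation estimator is uniformly root-$n$ consistent and asymptotically efficient. Below it, no estimator is uniformly root-$n$ consistent. Thus the regularity of the covariate density can decide whether root-$n$ estimation is possible, which it does not do in the theory for smooth scores.

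**Keywords** Boundary estimation · Double robustness · Inverse weighting · Minimax rate · Missing at random · Nearest neighbor imputation

## 1 Introduction

Inverse probability weighting (Horvitz and Thompson 1952) and regression imputation are the two standard remedies for nonresponse. Their nonparametric theory mostly assumes that the response probability varies smoothly with the covariate. An eligibility rule or a change in follow-up effort makes this probability jump, and the analyst may not know where. This study determines what such a jump costs.

Let the data be $n$ independent copies

$$(X_i,\delta_i,\delta_iY_i),\qquad i=1,\dots,n, \tag{1.1}$$

where $\delta_i=1$ for a respondent and $\delta_i=0$ otherwise. The target is $\mu=EY$, and the response is missing at random (MAR):

$$P(\delta=1\mid X,Y)=p(X). \tag{1.2}$$

Write $m(x)=E(Y\mid x)$ and $\sigma^2(x)=\mathrm{Var}(Y\mid x)$, and let $f$ be the density of $X$. Given estimates $\tilde m$ of $m$ and $\hat w$ of $1/p$, the doubly robust (DR) estimator of Robins et al. (1994) averages the terms

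$$\tilde m(X_i)+\delta_i\hat w(X_i)\{Y_i-\tilde m(X_i)\}. \tag{1.3}$$

The efficient asymptotic variance (Cheng 1994; Hahn 1998) is

$$\sigma^2_{\rm eff}=\mathrm{Var}(Y)+E\left[\frac{\sigma^2(X)\{1-p(X)\}}{p(X)}\right]. \tag{1.4}$$

Ning and Cheng (2012) compared a kernel version of (1.3) with kernel, inverse weighting and nearest neighbor (NN) imputation. They formulated a nonparametric DR property, under which smoothness of just one of $m$ and $p$ should give efficiency. They then used simulation to examine a step-function score and an unevenly sampled covariate mixture, and left the theory for such distributions open. The hardest form of their question arises when nothing is known about $m$, so that inference must rest on the score, and the score is discontinuous.

For smooth scores the answer is known. If $m$ and $p$ have Hölder smoothness $\alpha$ and $\beta$, root-$n$ estimation requires $\alpha+\beta\ge d/2$ (Robins et al. 2009). Higher-order estimators are efficient when $\alpha+\beta>d/2$ (Robins et al. 2008), and Liu et al. (2017) showed that this needs no smoothness of $f$. These results do not cover jumps. Kennedy (2022) lists minimax rates for non-Hölder nuisance functions among the open problems.

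Methods for general function classes impose rate conditions instead. Double machine learning requires the product of the two estimation errors to be $o(n^{-1/2})$ (Chernozhukov et al. 2018). Recent refinements require, among other conditions, that one function be estimated faster than $n^{-1/4}$ (van der Laan et al. 2024; Gu et al. 2026). A step function with a $\gamma$-smooth edge can be estimated in $L_2$ only at the rate $n^{-\gamma/\{2(\gamma+d-1)\}}$ (Korostelev and Tsybakov 1993; Mammen and Tsybakov 1995). The $n^{-1/4}$ condition therefore means $\gamma>d-1$, which is also the Donsker condition for these edges (Dudley 1999).

Two findings are reported here. First, $d-1$ is the true threshold when the covariate density is irregular. Second, it is not the threshold when the density is Lipschitz. Efficient estimation then extends to a range in which $p$ cannot be estimated at the rate $n^{-1/4}$ and $m$ cannot be estimated at any uniform rate. Section 2 gives the minimax exponents and estimators that attain them, and compares these with NN imputation. Section 3 describes three least favorable cases. Section 4 discusses the scope of the results, and the proofs are in the Appendix.

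## 2 Imputation with a discontinuous score

### 2.1 Minimax exponents

Let $d\ge2$, $D=d-1$, and write $x=(z,t)\in[0,1]^D\times[0,1]$. The Hölder ball $H(\alpha,L)$ consists of the functions whose partial derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $L$, those of the highest order being Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $L$. Fix $\gamma,\beta>0$, $L\ge1$ and $0<\kappa\le1/3$. Assume (1.2) and $0\le Y\le1$, and consider three conditions.

**(C1)** The score has the form

$$p(x)=\begin{cases}p_0(x),&t\le g(z),\\ p_1(x),&t>g(z),\end{cases} \tag{2.1}$$

where $g\in H(\gamma,L)$, $1/4\le g\le3/4$, $p_0,p_1\in H(\beta,L)$, $p_0\ge\kappa$, and $p_0+\kappa\le p_1\le1$.

**(C2)** The covariate has a density $f$ on $[0,1]^d$ with $\kappa\le f\le1/\kappa$.

**(C3)** The density $f$ is Lipschitz with constant $L$.

Let $\mathcal P_0$ be the model defined by (C1) and (C2), and let $\mathcal P_1$ be the submodel satisfying (C3). The functions $g,p_0,p_1,f$ are unknown, and $m$ is any measurable function into $[0,1]$. Define

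$$\gamma'=\min(\gamma,1),\qquad Q=1+\frac D{\gamma'},\qquad \rho_0=\frac{\gamma}{\gamma+D},\qquad \rho_1=\rho_0+\frac{1-\rho_0}{Q+2}. \tag{2.2}$$

The minimax risk is $R_n(\mathcal P)=\inf_{\hat\mu}\sup_{\mathcal P}E|\hat\mu-\mu|$.

**Theorem 1** *Let $d\ge2$, $\gamma>0$ and $\beta>Q/2$. Then*

$$R_n(\mathcal P_s)=n^{-\min(1/2,\ \rho_s)+o(1)},\qquad s=0,1. \tag{2.3}$$

Theorem 1 follows from Theorems 2 and 3 below. For $\gamma\ge1$ one has $Q=d$, so the condition on $\beta$ is the usual threshold $\beta>d/2$ for a score without a jump and an unrestricted regression. For $\gamma<1$ the condition is stronger.

Clearly $\rho_0>1/2$ exactly when $\gamma>d-1$. The identity $1-\rho_1=(1-\rho_0)(Q+1)/(Q+2)$ shows that $\rho_1>1/2$ exactly when

$$\gamma>\begin{cases}1/\sqrt3,&d=2,\\ d(d-1)/(d+2),&d\ge3.\end{cases} \tag{2.4}$$

**Table 1** Critical smoothness of the jump surface for root-$n$ estimation

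| $d$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Irregular density, $\mathcal P_0$ | 1 | 2 | 3 | 4 | 9 |
| Lipschitz density, $\mathcal P_1$ | $1/\sqrt3$ | 6/5 | 2 | 20/7 | 15/2 |

For example, take $d=3$ and $\gamma=3/2$. The score can be estimated in $L_2$ only at the rate $n^{-3/14}$. The mean is nevertheless efficiently estimable in $\mathcal P_1$, whereas its minimax error in $\mathcal P_0$ is $n^{-3/7+o(1)}$.

### 2.2 The estimators

The estimators first confine the jump to a thin strip. Inside the strip it remains unknown on which side a unit lies, so the reciprocal $1/p$ cannot be linearized at a pilot value. However, $p$ has only two possible values there, and on two points the reciprocal agrees with its chord. A very noisy but nearly unbiased estimate of $p$ therefore gives a nearly unbiased weight.

Split the sample into four parts of size $n'=\lfloor n/4\rfloor$, and put

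$$k=(\log n)^2,\qquad h=\frac1{\lfloor(n/k)^{1/(\gamma+D)}\rfloor},\qquad v=h^\gamma,\qquad \eta=h^{D/(Q+2)}. \tag{2.5}$$

The constants $C_0,M,C_1,c_0$ below depend only on $d,\gamma,\beta,L,\kappa$. The last three are fixed in the Appendix.

**Step 1: the strip.** Partition $[0,1]^D$ into cubes $I$ of side $h$, with centers $z_I$. A *candidate* on $I$ is a polynomial in $z-z_I$ of degree less than $\gamma$ whose coefficients are multiples of $1/n$ bounded by $L+1$, with constant term in $[1/5,4/5]$. By Taylor's theorem there is a constant $C_0$ such that some candidate is always within $C_0v$ of $g$ on $I$.

Split $I$ into $M^D$ equal subcubes. Over each subcube, a candidate $P$ defines the two layers

$$C_0v<t-P(z)\le2C_0v,\qquad -2C_0v\le t-P(z)<-C_0v.$$

Using the first part of the sample, accept $P$ if, over every subcube, both layers contain observations and the response rate in the upper layer exceeds that in the lower by at least $\kappa/2$. On $I$, let $\hat g$ be the first accepted candidate, or $1/2$ if there is none. Set

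$$S=\{x:|t-\hat g(z)|\le7C_0v\},$$

and let $S_0$ and $S_1$ be the regions below and above $S$.

**Step 2: one-sided fits.** For a window size $r$, put $b=(r/n)^{1/Q}$. For $x\in S\cup S_j$, define a box $W_j(x)$ of volume $r/n$ as follows. Its base is the cube of side $b^{1/\gamma'}$ whose lower corner has coordinates $\min(z_i,1-b^{1/\gamma'})$. Its vertical side is

$$[t',t'+b],\quad t'=\min(t+C_1b,1-b)\qquad (j=1),$$

$$[t'-b,t'],\quad t'=\max(t-C_1b,b)\qquad (j=0).$$

Fit a polynomial of degree less than $\beta$ by least squares to the $\delta_i$ in this box, and evaluate it at $x$. Use monomials in the coordinates that map the box onto the unit cube. Set the fit to zero if the unnormalized Gram matrix has an eigenvalue below $c_0r$.

**Step 3: pilot estimates.** From the second part, compute:

1. the fits $\tilde p_0,\tilde p_1$ of Step 2 with $r=\sqrt n\log n$, truncated to $[\kappa,1]$;
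2. a histogram $\tilde f$ with cell side $1/\lceil n^{1/(d+2)}\rceil$, truncated to $[\kappa,1/\kappa]$;
3. the NN regression estimate $\tilde m$ with $\lceil\sqrt{n_R}\rceil$ neighbors among the $n_R$ respondents, taken as zero if $n_R=0$.

**Step 4: weights.** From the third part, let $\hat p$ on $S_j$ be the fit of Step 2 with $r=k$. For the model $\mathcal P_0$, set $\hat p=0$ on $S$.

For the model $\mathcal P_1$, split each $I$ into $\lceil\eta^{-1/\gamma'}\rceil^D$ equal subcubes. Split the strip over each subcube into $\lceil1/\eta\rceil$ equally thick cells parallel to the graph of $\hat g$. All cells have the same volume $|B|$. If $B(x)$ is the cell containing $x$, set

$$\hat p(x)=\frac{\sum_i\delta_i1\{X_i\in B(x)\}}{n'|B|\tilde f(x)},\qquad x\in S. \tag{2.6}$$

In both models, let $(u_0,u_1)=(\tilde p_j,\tilde p_j)$ on $S_j$ and $(u_0,u_1)=(\tilde p_0,\tilde p_1)$ on $S$, and define

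$$\hat w=\frac{u_0+u_1-\hat p}{u_0u_1}. \tag{2.7}$$

This is a tangent to the reciprocal outside the strip and a chord inside it.

Finally, average (1.3) over the fourth part, and then average over the four cyclic rotations of the parts. Denote the result for $\mathcal P_s$ by $\hat\mu_s$, and the sample variance of its $4n'$ terms by $\hat\sigma_s^2$.

**Theorem 2** *Let $\beta>Q/2$ and $s\in\{0,1\}$. For all large $n$,*

$$\sup_{\mathcal P_s}E|\hat\mu_s-\mu|\le C\left\{n^{-1/2}+\left(\frac{\log^2n}{n}\right)^{\rho_s}\right\}. \tag{2.8}$$

*If $\rho_s>1/2$, then under every distribution in $\mathcal P_s$,*

$$\hat\mu_s=\frac1n\sum_{i=1}^n\xi_i+o_P(n^{-1/2}),\qquad \xi_i=m(X_i)+\frac{\delta_i\{Y_i-m(X_i)\}}{p(X_i)}. \tag{2.9}$$

*In that case $\sqrt n(\hat\mu_s-\mu)\to N(0,\sigma^2_{\rm eff})$ in distribution, and $\hat\sigma_s^2\to\sigma^2_{\rm eff}$ in probability.*

Most cells in (2.6) are empty. The cells cut by the true surface cause a bias of order $v\eta$, and the rare occupied cells cause a variance of order at most $v\eta^{-Q}/n$. Balancing these gives $\rho_1$. The density enters because an occupied cell must be weighted by the inverse of its probability.

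Several ingredients are borrowed. Piecewise polynomial edge estimation is treated by Korostelev and Tsybakov (1993). Undersmoothing on separate subsamples follows Newey and Robins (2018) and McClean et al. (2024). Using rare close pairs to estimate a functional goes back to Bickel and Ritov (1988) and Robins et al. (2008). That a functional of a set can be easier to estimate than the set is also known (Gayraud 1997). In the present problem the function integrated over the set is itself unknown and unrestricted.

### 2.3 Comparison with nearest neighbor imputation

For fixed $K$, let $K_i$ count the nonrespondents who have unit $i$ among their $K$ nearest respondents in Euclidean distance. The NN imputation estimator is

$$\mu_{NN}=\frac1n\sum_{i=1}^n\delta_i(1+K_i/K)Y_i.$$

Ning and Cheng (2012) found it insensitive to a jump in simulations with a scalar covariate and a smooth regression. With an unrestricted regression, even a flat jump surface limits its rate.

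**Proposition 1** *Let $X$ be uniform, $g\equiv1/2$, $p_0\equiv1/3$ and $p_1\equiv2/3$. There are $c>0$ and indicator functions $m_n$ of subsets of $[1/4,3/4]^d$ such that, with $Y=m_n(X)$,*

$$|E\mu_{NN}-\mu|\ge cn^{-1/d}\quad\text{for all large }n.$$

Hence for $d\ge3$, NN imputation is not uniformly root-$n$ consistent in $\mathcal P_1$ for any $\gamma$.

## 3 Least favorable cases

**Theorem 3** *Let $\gamma,\beta>0$ and $s\in\{0,1\}$. For every $\rho>\rho_s$ there is $c>0$ such that, for all large $n$,*

$$R_n(\mathcal P_s)\ge c\,(n^{-1/2}+n^{-\rho}). \tag{3.1}$$

*The bound holds even if $Y$ is binary and the levels $p_0\equiv1/3$ and $p_1\equiv2/3$ are known. For $s=1$ it holds even if $X$ is also known to be uniform.*

The proof compares two mixtures of distributions, as in Robins et al. (2009), and uses priors with matching moments, as in Lepski et al. (1999).

Fix $0<\epsilon<1$ and an integer $J\ge2/\epsilon$. In this section and in the proof of Theorem 3, redefine

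$$h=\frac1{\lceil n^{(1+\epsilon)/(\gamma+D)}\rceil},\qquad v=c_1h^\gamma,\qquad N=h^{-D}, \tag{3.2}$$

where $c_1\le1/4$ is a small constant. Partition $[0,1]^D$ into $N$ cubes $I$ of side $h$. Identify each *block* $I\times[1/2-v,1/2+v]$ affinely with $\mathbb B=[0,1]^D\times[-1,1]$.

Independently in each block, draw a random triple $(G,F,\psi)$ and an independent amplitude $\zeta\in[-1,1]$. Here $G$ is a function on $[0,1]^D$, and $F$ and $\psi$ are functions on $\mathbb B$. With these functions read in block coordinates, set

$$g=\frac12+vG,\qquad f=F,\qquad m=\frac12+\frac{\zeta\psi}{24fp}. \tag{3.3}$$

The score $p$ equals $1/3$ below the surface and $2/3$ above it. Outside the blocks, $f=1$ and $m=1/2$. Given $X$, the variables $\delta$ and $Y$ are independent Bernoulli variables with means $p(X)$ and $m(X)$.

The two priors differ only in the law of $\zeta$. Choose a polynomial $\lambda$ on $[-1,1]$ with $|\lambda|\le1$ that is orthogonal to $1,u^2,u^3,\dots,u^J$ and has $\int u\lambda(u)\,du>0$. A multiple of the residual of $u$ after projection on those powers will do. Give $\zeta$ the density $(1\pm\lambda)/2$. The two laws have different means and the same moments of orders $2,\dots,J$.

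Let $U=[1/4,3/4]^D$. Fix an infinitely differentiable function $\varphi:[0,1]^D\to[0,1]$ that equals one on $U$ and vanishes near the boundary of the cube. Three laws for the triple are used.

**Case 1 (irregular density).** Put $\eta=1$. Let $V$ be uniform on $[1/2,3/2]$, and let $\tau$ be an independent fair sign. By projection again, choose a polynomial $\lambda^*$ with $|\lambda^*(V)|\le1$, $E\lambda^*(V)>0$, and $E\{V^i\lambda^*(V)\}=0$ for $1\le i\le J$. Set

$$G=\frac{\tau\varphi}2,\qquad F=\begin{cases}V,&|t|\le1/2,\\2-V,&|t|>1/2,\end{cases}\qquad \psi=\tau\lambda^*(V)\,1\{z\in U,\ |t|<1/2\}.$$

**Case 2 (uniform density, $\gamma<1$).** Put $F=1$ and $\eta=N^{-1/(Q+2-2\epsilon)}$. Split $U$ into $\lceil\eta^{-1/\gamma}\rceil^D$ equal cubes $U_i$, and let $\varphi_i$ be the copy of $\varphi$ rescaled to $U_i$. Let $\theta$ be uniform on $[-1/2,1/2]$, and let the $\tau_i$ be independent fair signs. With $B_i=U_i\times[\theta-\eta,\theta+\eta]$, set

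$$G=\theta\varphi+\eta\sum_i\tau_i\varphi_i,\qquad \psi=\sum_i\tau_i1_{B_i}.$$

**Case 3 (uniform density, $\gamma\ge1$).** Take $F$ and $\eta$ as in Case 2. Let $P_\theta$ be the polynomial in $z$ of degree at most $J$ with coefficient vector $\theta$. Give $\theta$ a fixed infinitely differentiable density $\pi$ with compact support, so close to zero that $|P_\theta|\le1/2$ on the cube and $\varphi P_\theta$ is 1-Lipschitz. Set $G=\varphi P_\theta$ and

$$\psi(z,t)=2^{-d}\,1\{z\in U\}\sum_{i=0}^d(-1)^i\binom di1\{(i-1)\eta<t-G(z)\le i\eta\}.$$

In Cases 2 and 3 the regression is perturbed in a layer much thinner than the uncertainty in the position of the surface. Essentially only close groups of observations can reveal the perturbation. In Case 1 the random density cancels the evidence from every group of at most $J$ observations.

## 4 Discussion

For smooth scores, the threshold for root-$n$ estimation is the same for regular and irregular covariate densities. Theorem 1 shows that a single jump surface separates the two thresholds in every dimension $d\ge2$. The gap approaches two derivatives of the surface as $d$ grows. Irregularity of the score and of the covariate distribution, which Ning and Cheng (2012) examined in separate experiments, therefore interact. The theorem also gives a model with a completely unrestricted regression in which neither the Donsker condition nor the $n^{-1/4}$ rule is necessary for efficiency.

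The results have limits. They determine exponents, and leave open the subpolynomial factors and root-$n$ estimability at the critical values themselves. The impossibility statements are minimax statements. The estimators use the constants of the model, and no claim is made about their accuracy in small samples. Intersecting surfaces, vanishing jumps, densities between the two classes, and regressions with positive Hölder smoothness are not treated.

## Appendix: Proofs

Throughout, $n$ is large. The constants $c,C>0$ depend only on the model constants, and also on $\epsilon$ and $J$ in the proof of Theorem 3. The norm $\|\cdot\|$ is that of $L_2[0,1]^d$.

### Proof of Theorem 2

Definition (2.5) gives $nh^Dv\asymp k$ and $\eta^{Q+2}=h^D\ge1/n$. Since $Q\ge d\ge2$, it follows that

$$v\eta^s\asymp\left(\frac kn\right)^{\rho_s},\quad \frac{v\eta^{-Q}}n\le C(v\eta)^2,\quad n|B|\asymp k\eta^Q,\quad \eta\ge n^{-1/(d+2)}\ge n^{-1/4}. \tag{A.1}$$

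Also $\beta>1$, so $p_0$ and $p_1$ are Lipschitz.

**Lemma 1** *For a suitable $M$ there is an event $\mathcal E$, determined by the first part of the sample, with $P(\mathcal E)\ge1-Ce^{-ck}$, on which $|\hat g-g|\le7C_0v$ everywhere and*

$$|(g-\hat g)(z)-(g-\hat g)(z')|\le Cv\,(|z-z'|/h)^{\gamma'} \tag{A.2}$$

*whenever $z,z'$ lie in the same cube $I$.*

*Proof* By equivalence of norms and scaling, every polynomial $q$ of degree less than $\gamma$ satisfies

$$\sup_I|\nabla q|\le C_2h^{-1}\sup_I|q|. \tag{A.3}$$

Take an integer $M\ge\max(1,2C_2\sqrt D)$.

Step 1 involves at most $n^C$ layers, each of probability at least $ck/n$. A binomial tail bound shows that a given layer contains at least $ck$ observations, except with probability $e^{-ck}$. Apply Hoeffding's inequality given this count, and then a union bound. With probability at least $1-Ce^{-ck}$, every layer is nonempty and has a response rate within $\kappa/8$ of its population value. Call this event $\mathcal E$.

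Let $P^*$ be a candidate within $C_0v$ of $g$ on $I$. Over each subcube, its two layers lie on opposite sides of the surface, and their union has diameter $O(h+v)$. On $\mathcal E$ their observed contrast is at least $\kappa-o(1)-\kappa/4$. Thus $P^*$ is accepted.

Now let $P$ be any accepted candidate. If $|g-P|>2C_0v$ throughout a subcube, then by continuity both layers lie on one side of the surface. Their observed contrast is then at most $o(1)+\kappa/4$, a contradiction. Each subcube therefore contains a point at which $|P-P^*|\le3C_0v$. By (A.3),

$$\sup_I|P-P^*|\le3C_0v+\tfrac12\sup_I|P-P^*|,$$

so $|P-g|\le7C_0v$ on $I$.

If $\gamma\le1$, then $P$ is constant and (A.2) is the Hölder condition on $g$. If $\gamma>1$, let $P_g$ be the Taylor polynomial of $g$ at $z_I$. Taylor's theorem gives $|\nabla(g-P_g)|\le Cv/h$, and (A.3) gives $|\nabla(P_g-P)|\le Cv/h$. This proves (A.2). $\square$

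**Lemma 2** *For suitable $C_1$ and $c_0$, the following holds conditionally on the first part, on $\mathcal E$, for $k\le r\le\sqrt n\log n$ and $x\in S\cup S_j$. The fit of Step 2, computed from another part, equals $\sum_i\ell_i(x)\delta_i$. Its coefficients do not depend on the response indicators of that part, and*

$$|\ell_i(x)|\le\frac Cr1\{X_i\in W_j(x)\},\qquad E\Big\{\sum_i\ell_i(x)p(X_i)-p_j(x)\Big\}^2\le C(b^{2\beta}+e^{-cr}). \tag{A.4}$$

*Its mean squared error for $p_j(x)$ is at most $C(b^{2\beta}+1/r)$.*

*Proof* Since $\rho_0\ge1/Q$, we have $v\le Cb$. For $x\in S\cup S_1$, Lemma 1 gives $t\ge g(z)-14C_0v$, and $g$ varies by at most $Cb$ over the base of the window. For large $C_1$, the box $W_1(x)$ therefore lies above the surface. Similarly $W_0(x)$ lies below it. Hence $p=p_j$ on $W_j(x)$.

Let $\phi$ be the vector of monomials in window coordinates. It is bounded on the window and at $x$. By (C2), the Gram matrix

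$$\Sigma=\sum_i\phi(X_i)\phi(X_i)^T1\{X_i\in W_j(x)\}$$

has an expectation whose eigenvalues are at least $2c_0r$, for a suitable $c_0$. Bernstein's inequality for each entry shows that the eigenvalues of $\Sigma$ are at least $c_0r$, except with probability $Ce^{-cr}$.

In that case $\ell_i(x)=\phi(x)^T\Sigma^{-1}\phi(X_i)1\{X_i\in W_j(x)\}$, and otherwise $\ell_i(x)=0$. This gives the first bound. When nonzero, the coefficients reproduce polynomials of degree less than $\beta$. The Taylor remainder of $p_j$ about $x$ is at most $Cb^\beta$ on the window, and the window count has second moment at most $Cr^2$. This gives the second bound. Finally, the noise in the $\delta_i$ contributes at most $E\sum_i\ell_i(x)^2\le C/r$. $\square$

We always have $|\hat w|\le n^C$. The complement of $\mathcal E$ thus contributes at most $n^Ce^{-ck}=o(1/n)$ to each first or second moment below. From now on, condition on the first part and assume $\mathcal E$.

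Because $\beta>Q/2$, Lemma 2 gives

$$\sup_{x\in S\cup S_j}E\{\tilde p_j(x)-p_j(x)\}^2=o(n^{-1/2}),\qquad \sup_{x\notin S}E\{\hat p(x)-p(x)\}^2\le C/k. \tag{A.5}$$

These remainders, and those in (A.7)–(A.9), are uniform over the model. Put $e_n^2=E\|\tilde m-m\|^2\le1$. Direct calculation from (2.7) gives

$$\hat w-\frac1p=\frac{p-\hat p}{u_0u_1}-\frac{(p-u_0)(p-u_1)}{pu_0u_1}. \tag{A.6}$$

The strip has volume at most $Cv$. On it, $\hat p=0$ when $s=0$. When $s=1$, the binomial count in (2.6) gives $E\hat p^2\le C\{1+(n|B|)^{-1}\}\le C\eta^{-Q}$. Hence

$$E\|\hat w-1/p\|^2\le o(1)+Csv\eta^{-Q}. \tag{A.7}$$

The difference between the term (1.3) and $\xi_i$ is

$$(\tilde m-m)(X_i)\Big\{1-\frac{\delta_i}{p(X_i)}\Big\}+\delta_i\Big(\hat w-\frac1p\Big)(X_i)\{Y_i-\tilde m(X_i)\}.$$

Given the first three parts, these differences are independent, with mean

$$\Gamma=\int(\hat w-1/p)(m-\tilde m)pf.$$

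By (A.1) and (A.7), the expected absolute deviation of their average from $\Gamma$ is at most

$$C(e_nn^{-1/2}+v\eta^s)+o(n^{-1/2}). \tag{A.8}$$

It remains to bound $E|\Gamma|$. Let $a=(m-\tilde m)pf/(u_0u_1)$. This function is determined by the first two parts, and $|a|\le C|m-\tilde m|\le C$. By (A.6),

$$\Gamma=\int_{S_0\cup S_1}a(p-\hat p)+\int_Sa(p-\hat p)-\int\frac{a(p-u_0)(p-u_1)}p=\Gamma_1+\Gamma_2-\Gamma_3.$$

*The term $\Gamma_3$.* Outside $S$, the product $(p-u_0)(p-u_1)$ is a squared pilot error. On $S$, one factor is a pilot error and the other is bounded. By (A.5) and (A.1),

$$E|\Gamma_3|\le o(n^{-1/2})+Cvn^{-1/4}\le o(n^{-1/2})+Cv\eta.$$

*The term $\Gamma_1$.* On $S_j$, write

$$\hat p-p=\Big\{\sum_i\ell_ip(X_i)-p_j\Big\}+\sum_i\ell_i\{\delta_i-p(X_i)\}.$$

By (A.4) with $r=k$, the first term contributes $o(n^{-1/2})$. For every $y$, the set $\{x\in S_j:y\in W_j(x)\}$ has volume at most $Ck/n$. By the Cauchy–Schwarz inequality, the contribution of the second term has conditional second moment at most

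$$n'E\Big(\int_{S_j}a\ell_1\Big)^2\le n\cdot\frac C{k^2}\cdot\frac kn\int_{S_j}a(x)^2P\{X_1\in W_j(x)\}\,dx\le\frac{C\|a\|^2}n.$$

Thus $E|\Gamma_1|\le Ce_nn^{-1/2}+o(n^{-1/2})$.

*The term $\Gamma_2$.* If $s=0$, then $|\Gamma_2|\le Cv$. Let $s=1$. Given the first two parts, $\int_Sa\hat p$ is an average of $n'$ independent bounded variables, each of which vanishes unless $X_i\in S$. Its variance is at most $Cv/n=o(1/n)$. The conditional mean of $\hat p(x)$ is the bounded function

$$\bar p(x)=\frac1{|B|\tilde f(x)}\int_{B(x)}pf.$$

By (A.2), $g-\hat g$ varies by at most $Cv\eta$ over the base of a cell. Only a bounded number of the cells over that base can therefore meet both sides of the surface. Such cells have total volume at most $Cv\eta$.

Every cell has diameter at most $C\eta$, because candidates have bounded gradients. On a cell lying on one side of the surface, $pf$ is Lipschitz, so

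$$|\bar p-p|\le C(\eta+|\tilde f-f|).$$

Under (C3), the bias and standard deviation of the histogram are at most $Cn^{-1/(d+2)}\le C\eta$ at every point, and truncation does not increase its error. Hence $E\int_S|\bar p-p|\le Cv\eta$, and $E|\Gamma_2|\le Cv\eta+o(n^{-1/2})$.

Combine these bounds with (A.8) and average over the rotations. The at most three unused observations contribute $O(1/n)$. The result is

$$E\Big|\hat\mu_s-\frac1n\sum_i\xi_i\Big|\le C\{e_nn^{-1/2}+(k/n)^{\rho_s}\}+o(n^{-1/2}). \tag{A.9}$$

The $\xi_i$ are independent and bounded, with mean $\mu$ and variance (1.4). Since $e_n\le1$, this proves (2.8).

By Stone (1977), NN regression in Euclidean space is consistent in mean square for every distribution with a bounded response and a covariate density, provided the number of neighbors tends to infinity and is negligible relative to the sample size. The covariate density of the respondents is bounded below, so $e_n\to0$ for each fixed distribution. When $\rho_s>1/2$, (A.9) now gives (2.9), and the central limit theorem gives the normal limit.

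In that case (A.7) also tends to zero, since $v\eta^{-Q}\le Cn(v\eta)^2\to0$ when $s=1$. The mean squared difference between the terms (1.3) and the $\xi_i$ therefore tends to zero, which proves the consistency of $\hat\sigma_s^2$. $\square$

### Proof of Theorem 3

For the term $n^{-1/2}$, take $X$ uniform and $g\equiv1/2$, and compare $m\equiv1/2$ with $m\equiv1/2+cn^{-1/2}$. The two sample distributions have Kullback–Leibler divergence $O(c^2)$, so the two-point bound applies. It remains to obtain the term $n^{-\rho}$.

In all three cases, $G$ vanishes near the boundary of the cube, satisfies $|G|\le1$, and has Hölder norm of order $\gamma$ bounded independently of $n$. In Case 2 this holds because the small bumps have height $\eta$ and width of order $\eta^{1/\gamma}$. Since $v=c_1h^\gamma$, the assembled function $g$ satisfies (C1) for small $c_1$. Moreover $1/2\le F\le3/2$, $F$ has average one over $\mathbb B$, and $|\psi|\le1$, so that $1/4\le m\le3/4$. Thus (3.3) belongs to $\mathcal P_0$ in Case 1 and to $\mathcal P_1$ in Cases 2 and 3.

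An observation has three possible outcomes $o$: nonresponse, response with $Y=1$, and response with $Y=0$. Within a block its density, relative to the uniform law on $\mathbb B$ and counting measure on outcomes, is

$$F(x)q_o(p(x))+\zeta c_o\psi(x)\ge\frac1{24}. \tag{A.10}$$

Here $(q_o(p),c_o)$ equals $(1-p,0)$, $(p/2,1/24)$ and $(p/2,-1/24)$, respectively. For $1\le j\le J$, points $x_1,\dots,x_j\in\mathbb B$ and outcomes $o_2,\dots,o_j$, define

$$A=E\Big[\psi(x_1)\prod_{l=2}^jF(x_l)q_{o_l}(p(x_l))\Big],\qquad \chi=\max_{j,\,o}\int_{\mathbb B^j}A^2,\qquad \Lambda=\int_{\mathbb B}\frac\psi p,$$

where the expectation is over the triple $(G,F,\psi)$.

**Lemma 3** *If $|\Lambda|\le C\eta$, $E\Lambda\ge c\eta$ and $N\chi\to0$, then every estimator has risk at least $c'v\eta$ at some distribution of the form (3.3).*

*Proof* Every block has probability $2h^Dv\le n^{-1-\epsilon}$ under all these distributions. The allocation of observations to blocks is therefore independent of the prior draws, and has the same law under both mixtures. The probability that some block contains more than $J$ observations is at most

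$$N(2nh^Dv)^{J+1}\le2nv\,n^{-\epsilon J}\le1/n.$$

Condition on an allocation with no such block. The blocks are then independent, and the observations outside them have the same law under both mixtures.

In a block with $j$ observations, the mixture density is the expectation of a product of $j$ factors (A.10). Expand this product in powers of $\zeta$. Only the linear term differs between the priors. The difference of the two densities is thus a sum of at most $j$ bounded multiples of terms of the form $A$, with permuted arguments. Both densities are at least $24^{-J}$, so their squared Hellinger distance is at most $C\chi$. Squared Hellinger distance is subadditive over independent blocks. The total variation distance between the two mixtures is consequently at most $1/n+C\sqrt{N\chi}\to0$.

On the other hand, (3.3) gives

$$\mu=\frac12+\frac v{24N}\sum_{\rm blocks}\zeta\Lambda.$$

The two prior means of $\mu$ differ by an amount $\Delta_\mu\ge cv\eta$, while each prior variance is at most $C(v\eta)^2/N$. By Chebyshev's inequality, $\mu$ is within $\Delta_\mu/4$ of its prior mean with probability tending to one.

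Test between the mixtures by choosing the prior mean nearer to the estimator. The sum of the two error probabilities is at least $1-o(1)$. Under at least one prior, the estimator must therefore miss $\mu$ by at least $\Delta_\mu/4$ with probability at least $1/2-o(1)$. $\square$

The hypotheses of Lemma 3 are now verified in each case.

*Case 1.* On the support of $\psi$, the function $1/p$ equals $3$ if $\tau=1$ and $3/2$ if $\tau=-1$. Hence $\Lambda$ is bounded and $E\Lambda=\tfrac34|U|E\lambda^*(V)>0$.

If none of $x_2,\dots,x_j$ has $|t_l|\le1/2$, the product over $l$ in $A$ does not involve $\tau$, and averaging over $\tau$ gives $A=0$. Otherwise, for fixed $\tau$, this product is a polynomial in $V$ of degree at most $J$ with no constant term. The choice of $\lambda^*$ again gives $A=0$. Thus $\chi=0$.

*Case 2.* Integration in $t$ gives

$$\int_{B_i}\frac1p=\eta\int_{U_i}\Big(\frac92+\frac32\tau_i\varphi_i\Big).$$

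Hence $|\Lambda|\le C\eta$ and $E\Lambda=\tfrac32\eta|U|\int\varphi$.

Fix $\theta$ and suppose that $x_1\in B_i$. The sign $\tau_i$ affects $p$ only within $B_i$. The conditional expectation defining $A$ therefore vanishes unless another $x_l$ lies in $B_i$. Since $P(|t_1-\theta|\le\eta)\le2\eta$,

$$|A|\le2\eta\,1\{|z_l-z_1|\le C\eta^{1/\gamma}\text{ and }|t_l-t_1|\le2\eta\text{ for some }l\ge2\}.$$

It follows that $\chi\le C\eta^{3+D/\gamma}=C\eta^{Q+2}$, and $N\chi\le C\eta^{2\epsilon}\to0$.

*Case 3.* The layer with $i=0$ lies below the surface, and the other layers lie above it. Since $\sum_{i=1}^d(-1)^i\binom di=-1$, we have $\Lambda=\tfrac32\,2^{-d}|U|\eta$ for every $\theta$ in the support of $\pi$.

Put $\Delta=\prod_{l=2}^j|x_l-x_1|$, an empty product being one. We claim that

$$|A|\le C\eta\min\{1,(\eta/\Delta)^d\}. \tag{A.11}$$

Assume $z_1\in U$, since otherwise $A=0$. Then $G(z_1)=P_\theta(z_1)$. Integration over the constant coefficient shows that, within any fixed bounded set of coefficient vectors, the slab $|t_1-P_\theta(z_1)|\le d\eta$ has volume at most $C\eta$. Hence $|A|\le C\eta$. It is therefore enough to treat $\Delta\ge C_3\eta$, with $C_3$ large. The factors of $\Delta$ are bounded above, so we may suppose that $|x_l-x_1|\ge2d\eta$ for every $l\ge2$.

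Call $l$ *steep* if $|t_l-t_1|>|z_l-z_1|+d\eta$. When $\pi(\theta)>0$ and $\psi(x_1)\ne0$, the Lipschitz property gives

$$|G(z_l)-t_1|\le|z_l-z_1|+d\eta.$$

The side on which a steep point lies is then determined by the sign of $t_l-t_1$. Its factor in $A$ can be replaced by a constant in $[0,1]$. After this replacement, denote the product over $l\ge2$ by $\Psi(\theta)$, defined by the same formula for all $\theta$.

A point that is not steep satisfies $|x_l-x_1|\le2|z_l-z_1|+d\eta$, and hence $|z_l-z_1|\ge|x_l-x_1|/4$. Let $\vartheta$ be the coefficient vector of the polynomial

$$\prod_{l\ge2,\ l\text{ not steep}}\frac{(z-z_l)^T(z_1-z_l)}{|z_1-z_l|^2}.$$

This polynomial has degree less than $J$, equals one at $z_1$, and vanishes at every $z_l$ in the product. Also $|\vartheta|\le C/\Delta$. Translating $\theta$ by $u\vartheta$ thus adds $u$ to $P_\theta(z_1)$ and leaves $\Psi(\theta)$ unchanged. A change of variables by $i\eta\vartheta$ in the $i$th term of $\psi$ gives

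$$A=2^{-d}\int1\{-\eta<t_1-P_\theta(z_1)\le0\}\,\Psi(\theta)\sum_{i=0}^d(-1)^i\binom di\pi(\theta-i\eta\vartheta)\,d\theta.$$

The sum is a $d$th difference of $\pi$, so its absolute value is at most $C(\eta|\vartheta|)^d$. It vanishes outside a fixed bounded set, because $\eta|\vartheta|\le C$. The slab supplies a further factor $C\eta$. This proves (A.11).

From (A.11), $A^2\le C\eta^2(\eta/\Delta)^{d-\epsilon}$. The function $|x_l-x_1|^{-(d-\epsilon)}$ is integrable over $x_l\in\mathbb B$, uniformly in $x_1$. Hence $\chi\le C\eta^{d+2-\epsilon}$. Since $Q=d$ here, $N\chi\le C\eta^\epsilon\to0$.

Lemma 3 now gives lower bounds of order

$$n^{-(1+\epsilon)\rho_0}\quad\text{in }\mathcal P_0,\qquad n^{-(1+\epsilon)\{\rho_0+(1-\rho_0)/(Q+2-2\epsilon)\}}\quad\text{in }\mathcal P_1.$$

The exponents tend to $\rho_0$ and $\rho_1$ as $\epsilon\to0$. This proves (3.1). $\square$

### Proof of Proposition 1

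A respondent at $x$ has expected weight

$$\Omega_n(x)=1+\frac{n-1}K\int\{1-p(y)\}\,P\{\mathrm{Bin}(n-2,q(x,y))<K\}\,dy,$$

where $q(x,y)$ is the integral of $p$ over the part of the cube within distance $|x-y|$ of $y$. Therefore $E\mu_{NN}-\mu=\int m(p\Omega_n-1)$.

Take $x=(z,1/2+un^{-1/d})$ with $z\in U$ and $|u|\le1$. Let $p^*(u)$ equal $1/3$ for $u\le0$ and $2/3$ for $u>0$. Since $q(x,y)\ge c|x-y|^d$, the binomial probability is at most $C\exp(-cn|x-y|^d)$, with constants that may depend on $K$. After rescaling $y-x$ by $n^{1/d}$, dominated convergence shows that $\Omega_n(x)$ is uniformly bounded and tends to

$$\Omega(u)=1+\frac1K\int_{\mathbb R^d}\{1-p^*(u+y_d)\}\,P\Big\{\mathrm{Poisson}\Big(\int_{|y'-y|<|y|}p^*(u+y_d')\,dy'\Big)<K\Big\}dy.$$

By dominated convergence again, $\Omega$ is continuous, whereas $1/p^*$ jumps at zero. There is thus an interval $T\subset[-1,1]$ with $\int_T(p^*\Omega-1)\ne0$. Let $m_n$ be the indicator of $U\times(1/2+n^{-1/d}T)$. Then

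$$n^{1/d}(E\mu_{NN}-\mu)\to|U|\int_T(p^*\Omega-1)\ne0.\qquad\square$$
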